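# Sample Complexity of Closeness Testing for Causal Models with Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of deciding, from interventional samples, whether two causal models on $n$ discrete variables agree under every intervention or differ by more than $\epsilon$ in total variation under some intervention. For models with bounded in-degree and bounded confounded components, the best known tester uses $\tilde O(n/\epsilon^2)$ samples. We show that the sample complexity is $\Theta(n^{3/4}/\epsilon+\sqrt n/\epsilon^2)$, and that it is $\Theta(\sqrt n/\epsilon^2)$ when one of the models is given. We also determine the dependence on the alphabet size $K$ up to a factor $\log^2K$. The first rate can be attained without knowing any directed edge, provided that it is known which variables may share a hidden cause. Without that knowledge, a linear number of samples is necessary. Our tester draws interventions at random and divides its samples among them by Levin's work investment strategy.

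## 1 Introduction

Two causal models can generate the same observational data and still disagree about the effect of an intervention. This raises a basic question whenever a simulator is validated against a real system, or one population is compared with another: how many experiments are needed to check that two systems respond in the same way to *all* interventions?

Acharya, Bhattacharyya, Daskalakis and Kandasamy (2018) formulated this question for causal Bayesian networks on $n$ variables with hidden confounders. Although there are exponentially many interventions, they showed that $\tilde O(n/\epsilon^2)$ samples suffice when the in-degree and the confounded components are bounded. For a known graph, the best lower bound is $\Omega(n^{3/4}/\epsilon+\sqrt n/\epsilon^2)$, which comes from the graph with no edges (Canonne et al., 2017). To our knowledge, it has remained open whether any number of samples sublinear in $n$ is enough.

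We close this gap using an idea from bivariate causal discovery. To decide whether $A$ causes $B$, Jamshidi, Akbari and Kiyavash (2025) draw the value of an intervention at random and run a split-sample closeness test. The effect may be weak for many values or strong for a few, so they spread the budget over all scales using a lemma of Levin (1985).

In their problem, the *average* discrepancy is large by assumption. In ours, only a *maximum* over exponentially many interventions is large. We show that this still forces a suitable average to be large. The quantity to average is the reciprocal of the number of samples that an intervention needs in order to reveal a difference.

**Contributions.** Let $d$ bound the in-degree, let $\ell$ bound the size of a confounded component, and let $K$ be the alphabet size.

(i) For a known graph and fixed $d,\ell$, we give a non-adaptive closeness tester whose sample size is, up to a factor $O(\log^2K)$,
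$$K^{d\ell}\left(\frac{(nK^\ell)^{3/4}}{\epsilon}+\frac{(nK^\ell)^{1/2}}{\epsilon^2}\right).$$
If one model is given, the first term disappears. The number of distinct interventions depends on neither $n$ nor $\epsilon$ (Theorem 9).

(ii) We attain the same closeness testing rate in $n$ and $\epsilon$ when the directed edges are unknown (Theorem 12). In the absence of confounding, the two models may even have different unknown graphs (Corollary 13).

(iii) We prove matching lower bounds against adaptive testers (Theorem 14). If the confounded components are also unknown, the complexity rises to $\tilde\Theta(n/\epsilon^2)$ (Proposition 15).

**Outline of the paper.** Section 2 defines the problem. Section 3 analyzes the statistic computed under a single intervention. Section 4 builds the testers from it and states the lower bounds. Proofs not given in the text are in Appendices A and B.

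### 1.1 Related Work

The closest work is that of Acharya et al. (2018). They construct $O(\log n)$ interventions that expose every local mechanism at every configuration of its parents. They then test each mechanism separately, relying on subadditivity of the squared Hellinger distance. For fixed $d,\ell$, this takes $\tilde O(K^{\ell(2d+7/4)}n/\epsilon^2)$ samples in total. Our random interventions resemble those in their construction. However, we pool the evidence from all exposed mechanisms and do not try to expose each one.

For two variables, the sample complexity of distinguishing cause from effect was studied by Acharya et al. (2023) in the discrete case and by Jamshidi et al. (2025) in the continuous case.

**Product distributions and Bayesian networks.** Canonne et al. (2017) found the optimal rates for binary product distributions, and Bhattacharyya et al. (2021) treated larger alphabets. For Bayesian networks with observational samples, Daskalakis and Pan (2017) gave testers using $\tilde O(n/\epsilon^2)$ samples. Canonne et al. (2017) obtained sublinear bounds under balancedness conditions, and a lower bound of $\Omega(n/\epsilon^2)$ when the graph is unknown. We place no condition on the probabilities. Avital et al. (2026) characterize the total variation distance between products up to constants. Our Lemma 6 is a related upper bound for causal models.

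**Random contexts and work investment.** Levin's strategy is a standard tool in property testing (Goldreich, 2014; Berman et al., 2014). Related schedules appear in testing collections of distributions (Diakonikolas and Kane, 2016) and in equivalence testing with conditional samples (Kamath, 2026). Canonne et al. (2021) combine random restrictions with tests of marginals to test uniformity under subcube conditioning.

## 2 Background

We use two classical inequalities.

**Proposition 1 (Davis, 1970).** *There is a universal constant $c_D$ such that every finite martingale difference sequence $(\xi_i)$ satisfies $\mathbb E|\sum_i\xi_i|\le c_D\,\mathbb E(\sum_i\xi_i^2)^{1/2}$.*

**Proposition 2 (Okamoto, 1958).** *If $\hat p$ is the mean of $s$ independent Bernoulli$(p)$ variables, then $\Pr(|\sqrt{\hat p}-\sqrt p|>t)\le2e^{-st^2}$.*

### 2.1 Causal preliminaries

The observed variables $X_1,\dots,X_n$ take values in $\mathcal X=\{0,\dots,K-1\}$, where $K\ge2$. A causal model consists of a directed acyclic graph (DAG) on $[n]$, a partition of $[n]$ into *blocks*, and structural equations
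$$X_i:=f_i\big(X_{\mathrm{pa}(i)},U_{C(i)}\big).$$
Here $C(i)$ is the block containing $i$. The hidden variables $U_C$ are independent and otherwise arbitrary. A semi-Markovian causal Bayesian network has this form, with its confounded components as blocks.

**Assumption 1.** *The models $\mathcal P$ and $\mathcal Q$ share a DAG of in-degree at most $d$ and a partition into blocks of size at most $\ell$, where $d,\ell\ge1$.*

Out-degrees are unrestricted, and an equation may ignore some of its arguments.

An *intervention* $I=(F,a)$ leaves the variables in $F$ free and sets $X_i=a_i$ for $i\notin F$. Let $P_I$ and $Q_I$ be the resulting laws of $X_F$, and define
$$\Delta(\mathcal P,\mathcal Q)=\max_I d_{\rm TV}(P_I,Q_I).$$
A *sample* is one draw from one model under an intervention chosen by the tester. Given $\epsilon\in(0,1)$, a *closeness tester* must accept if $\Delta=0$ and reject if $\Delta>\epsilon$, each with probability at least $2/3$. In *goodness-of-fit testing*, $\mathcal Q$ is given explicitly.

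For a nonempty subset $S$ of a block $C$, let $\mathrm{pa}(S)=\bigcup_{i\in S}\mathrm{pa}(i)\setminus S$. A *cell* is a triple $\omega=(S,z,u)$ with $z\in\mathcal X^{\mathrm{pa}(S)}$ and $u\in\mathcal X^S$. Its probability in $\mathcal P$ is
$$p_\omega=\Pr\big[f_i\big((z,u)_{\mathrm{pa}(i)},U_C\big)=u_i\text{ for all }i\in S\big],\tag{1}$$
and $q_\omega$ is defined likewise in $\mathcal Q$. Thus $p_\omega$ is the probability of $X_S=u$ under any intervention that leaves $S$ free and sets its parents to $z$.

An acyclic system has a unique solution, and the hidden variables are independent. This gives the factorization of Tian and Pearl (2002): for every $x$ that agrees with $a$ outside $F$,
$$P_I(x_F)=\prod_{C:\ S=F\cap C\ne\emptyset}p_{(S,\,x_{\mathrm{pa}(S)},\,x_S)}.\tag{2}$$

Throughout, we write $N=nK^\ell$ and $\kappa=10^6$.

## 3 A Split-Sample Estimator for Many Marginals

Fix two laws $P,Q$ and a finite family $\Omega$ of events. In this section, $p_\omega$ and $q_\omega$ denote the probabilities of $\omega\in\Omega$, and $\Sigma_P,\Sigma_Q$ denote the covariance matrices of the indicators of these events. We measure the discrepancy visible with $m$ samples by
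$$D_m=\sum_{\omega\in\Omega}\frac{m^2(p_\omega-q_\omega)^2}{1+m(p_\omega+q_\omega)}.\tag{3}$$
Unless $p=q$ on $\Omega$, this is a continuous function of the real variable $m$ that increases from $0$ to $\infty$.

Draw three independent batches, each containing $m$ samples from $P$ and $m$ from $Q$.

- Let $Y_\omega$ be the total count of $\omega$ in the first batch, and put $w_\omega=1/(1+Y_\omega)$. This weighting is the flattening device of Diakonikolas and Kane (2016).
- Let $Z_\omega$ be $\sqrt{w_\omega}$ times the difference between the $P$-count and the $Q$-count of $\omega$ in the second batch.
- Define $Z'_\omega$ in the same way from the third batch.

Our statistic is $T=\langle Z,Z'\rangle$. Given the weights, $Z$ and $Z'$ are independent with common mean and covariance
$$\mu=mW^{1/2}(p-q),\qquad\Gamma=mW^{1/2}(\Sigma_P+\Sigma_Q)W^{1/2},\qquad W=\mathrm{diag}(w).$$

**Remark 3.** The split-sample von Mises estimator of $\|\mu\|^2$, averaged over the two orders of the batches, equals $T-\frac12\|Z-Z'\|^2$. Hence $T$ is that estimator with its second-order bias removed as well.

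### 3.1 Closeness Testing of the Marginals

Let $CT(m,v)$ be the test that rejects if $T>100v$.

**Lemma 4.** *Suppose that $\mathbb E\|\Gamma\|_F^2\le v^2$. With probability at least $0.97$, $CT(m,v)$ accepts if $p=q$ on $\Omega$, and rejects if $D_m\ge\kappa v$.*

**Lemma 5.** *Every $\omega$ satisfies $\Gamma_{\omega\omega}\le mw_\omega(p_\omega+q_\omega)$ and*
$$\mathbb E\big[(mw_\omega(p_\omega+q_\omega))^2\big]\le8.\tag{4}$$
*If $\Omega$ lists the possible values of several random variables that are independent under both $P$ and $Q$, then $\mathbb E\|\Gamma\|_F^2\le8|\Omega|$.*

Both lemmas are proved in Appendix A.

## 4 Testing Causal Models

We first bound the distance under the worst intervention by sums over cells.

**Lemma 6.** *There is a universal constant $c_1\ge1$ such that, under Assumption 1, every partition of the cells with $p_\omega\neq q_\omega$ into two sets $\mathcal H$ and $\mathcal L$ satisfies*
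$$\Delta(\mathcal P,\mathcal Q)\le c_1\Bigg[\Big(\sum_{\omega\in\mathcal H}\frac{(p_\omega-q_\omega)^2}{p_\omega+q_\omega}\Big)^{1/2}+\sum_{\omega\in\mathcal L}|p_\omega-q_\omega|\Bigg].$$

See Appendix A for the proof. The case $\mathcal L=\emptyset$ is a form of Hellinger subadditivity. Charging rare cells linearly is what gives $n^{3/4}/\epsilon$ instead of $n^{3/4}/\epsilon^2$.

We draw a *random intervention* $I=(F,a)$ as follows.

1. Each block is *active* independently with probability $\theta=1/(2d\ell)$.
2. Each active block $C$ chooses a uniformly random nonempty subset $S_C\subseteq C$, and $F=\bigcup_CS_C$.
3. The values $a_i$ for $i\notin F$ are independent and uniform.

This procedure does not use the directed edges. Call an active block *isolated* if $\mathrm{pa}(S_C)\cap F=\emptyset$. Let $\Omega(I)$ consist of the cells $(S_C,a_{\mathrm{pa}(S_C)},u)$ of the isolated blocks, so that $|\Omega(I)|\le N$. Since $|\mathrm{pa}(S)|\le d\ell$, every cell satisfies
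$$\Pr(\omega\in\Omega(I))\ge\theta\,2^{-\ell}(1-\theta)^{d\ell}K^{-d\ell}\ge\pi:=\frac1{4d\ell\,2^\ell K^{d\ell}}.\tag{5}$$

Fix $v\ge\sqrt N$. Let $m^*(I)$ be the real number $m$ at which the sum (3) over $\Omega(I)$ equals $\kappa v$. Set $m^*(I)=\infty$ if there is no such number. Define
$$B=\frac{8c_1^2\kappa v}{\epsilon^2}+\frac{2c_1\sqrt{2\kappa vN}}{\epsilon},\qquad h(I)=\min\Big\{1,\frac B{m^*(I)}\Big\}.\tag{6}$$
The next lemma turns the maximum in $\Delta$ into an average.

**Lemma 7.** *Under Assumption 1, if $\Delta>\epsilon$, then $\mathbb E[h(I)]\ge\pi/3$.*

*Proof.* We consider only cells with $p_\omega\ne q_\omega$. Call $\omega\in\Omega(I)$ *heavy for $I$* if $m^*(I)(p_\omega+q_\omega)\ge1$, and *light for $I$* otherwise.

At $m=m^*(I)$, the denominator in (3) is at most $2m(p_\omega+q_\omega)$ for a heavy cell and at most $2$ for a light cell. Using Cauchy–Schwarz for the light cells, we obtain
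$$\sum_{\text{heavy for }I}\frac{(p_\omega-q_\omega)^2}{p_\omega+q_\omega}\le\frac{2\kappa v}{m^*(I)},\qquad\sum_{\text{light for }I}|p_\omega-q_\omega|\le\frac{\sqrt{2\kappa vN}}{m^*(I)}.\tag{7}$$
Both bounds are linear in $1/m^*(I)$, so they can be averaged together.

Suppose that $\mathbb Eh<\pi/3$. Then $\Pr(h=1)<\pi/3$. By (5), each cell satisfies $\Pr(\omega\in\Omega(I),\,h<1)\ge2\pi/3$. Put $\omega$ in $\mathcal H$ if
$$\Pr(\omega\text{ is heavy for }I,\ h<1)\ge\pi/3.$$
Otherwise put it in $\mathcal L$, in which case the same inequality holds with "light" in place of "heavy".

Multiply (7) by $\mathbf 1\{h<1\}$ and take expectations. On this event $1/m^*=h/B$, so
$$\sum_{\mathcal H}\frac{(p_\omega-q_\omega)^2}{p_\omega+q_\omega}\le\frac3\pi\cdot\frac{2\kappa v}B\,\mathbb Eh\le\frac{2\kappa v}B,\qquad\sum_{\mathcal L}|p_\omega-q_\omega|\le\frac{\sqrt{2\kappa vN}}B.$$
Lemma 6 and the choice of $B$ now give $\Delta\le\epsilon/2+\epsilon/2$, a contradiction. ∎

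We do not know which values of $h$ account for its mean. Levin's strategy tries all of them. We use it in the following form (see also Berman et al., 2014).

**Lemma 8 (Work investment).** *Let $h\in[0,1]$ be a random variable with $\mathbb Eh\ge\eta$. Put $J=\lceil\log_2(2/\eta)\rceil$ and $R_j=\lceil16/(2^j\eta)\rceil$. At each level $j\in[J]$, draw $R_j$ independent copies of $h$. With probability at least $0.98$, some copy exceeds $2^{-j}$, where $j$ is its level.*

*Proof.* We have $h\le2^{-J}+\sum_{j\le J}2^{1-j}\mathbf 1\{h>2^{-j}\}$. Hence $\sum_j2^{-j}\Pr(h>2^{-j})\ge\eta/4$. The probability that no copy succeeds is at most $\exp(-\sum_jR_j\Pr(h>2^{-j}))\le e^{-4}$. ∎

### 4.1 Testing with a Known Graph

Algorithm 1 gives many samples to a few interventions and few samples to many interventions.

> **Algorithm 1: Closeness testing of two causal models**
>
> **Input:** $\epsilon,d,\ell,K$, the blocks, a parameter $v$, and a rule for choosing the monitored blocks.
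>
> 1. Set $\eta=\pi/3$. Take $J$ and $R_j$ from Lemma 8, and $B$ from (6).
> 2. Set $R=\sum_jR_j$, $\ m_j=\lceil2^jB\rceil$ and $r=\lceil3\ln(100R)\rceil$.
> 3. For $j=1,\dots,J$, repeat the following $R_j$ times:
>    - Draw a random intervention $I$, and choose which active blocks to *monitor*.
>    - Run $CT(m_j,v)$ on $P_I$ and $Q_I$, with the events $\{X_{S_C}=u\}$ for monitored $C$ and $u\in\mathcal X^{S_C}$. Do this $r$ times with fresh samples.
>    - If most of these runs reject, **return** "reject".
> 4. **Return** "accept".

When the graph is known, we monitor exactly the isolated blocks and take $v=\sqrt{8N}$.

**Theorem 9.** *Suppose that Assumption 1 holds and that the DAG and blocks are known. Algorithm 1 distinguishes $\Delta=0$ from $\Delta>\epsilon$ with probability at least $0.9$. It uses $O(1/\pi)$ distinct interventions, chosen non-adaptively, and*
$$O\left(\frac{\log^2(1/\pi)}\pi\Big(\frac{N^{3/4}}\epsilon+\frac{\sqrt N}{\epsilon^2}\Big)\right)$$
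*samples, where $1/\pi=4d\ell2^\ell K^{d\ell}$. For goodness-of-fit testing, a variant of the algorithm achieves the same guarantee without the term $N^{3/4}/\epsilon$. The implied constants are universal.*

We prove the closeness statement here and treat the variant in Appendix A. Since $2^j\le4/\eta$, we have $R_j\le20/(2^j\eta)$, and therefore $R\le20/\eta$. The number of samples is at most
$$\sum_{j\le J}6m_jrR_j\le\frac{240\,JrB}\eta.$$
Both $J$ and $r$ are $O(\log(1/\pi))$, and $B=O(N^{3/4}/\epsilon+\sqrt N/\epsilon^2)$. This gives the stated bound.

**Error analysis.** For an isolated block, $X_{S_C}$ is a function of $U_C$ alone. The monitored variables are therefore independent, and Lemma 5 verifies the hypothesis of Lemma 4. Whenever Lemma 4 prescribes an answer, Hoeffding's inequality shows that the majority vote errs with probability at most $e^{-2(0.47)^2r}\le1/(100R)$.

If $\Delta=0$, all $R$ votes accept with probability at least $0.99$.

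If $\Delta>\epsilon$, Lemmas 7 and 8 show that with probability at least $0.98$, some intervention drawn at some level $j$ has $h(I)>2^{-j}$. For this intervention $m^*(I)\le m_j$, so $D_{m_j}\ge\kappa v$. Its vote rejects with probability at least $0.99$. ∎

**Remark 10.** Acharya et al. (2018) also give an $\Omega(\log n)$ bound on the number of interventions, which comes from having to expose every local configuration. Our interventions are random, and a run may leave many configurations unexposed. The guarantee in Theorem 9 holds for each fixed pair of models, over the randomness of both the interventions and the samples.

### 4.2 Testing Without the Directed Edges

If the edges are unknown, we cannot tell which blocks are isolated. Monitoring all active blocks does not work, because one free variable may have many children and make them strongly correlated. We therefore discard blocks that respond noticeably to other free variables. This can be done without identifying any edge.

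In this subsection, constants may depend on $K,d,\ell$.

> **Algorithm 2: Choosing the monitored blocks**
>
> **Input:** an intervention $I=(F,a)$ and a sample size $m$.
>
> 1. Set $\gamma=(m\sqrt N)^{-1/4}$.
> 2. Draw $\Theta(\log n)$ independent *refinements* of $I$. In each, every $S_C$ independently remains free with probability $1/2$. Otherwise it is set to fresh uniform values. The values outside $F$ remain $a$.
> 3. Under each refinement, draw $\Theta(\gamma^{-2}\log n)$ samples from each model.
> 4. Monitor an active block $C$ if the following holds for each model and each $u$: across the refinements in which $S_C$ is free, the square root of the empirical frequency of $X_{S_C}=u$ varies by at most $\gamma/2$.

**Lemma 11.** *There is a value $v=O(\sqrt n)$, with $v\ge\sqrt N$, such that the following holds for every $m\ge N^{3/4}$. Algorithm 2 uses $O(m)$ samples. With probability at least $1-1/(50R)$ over $I$ and Algorithm 2, every isolated block is monitored, and the monitored events satisfy $\mathbb E\|\Gamma\|_F^2\le v^2$.*

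The proof is in Appendix A. The main point is that two blocks with a common cause have covariance bounded by the *product* of their sensitivities. A coarse and inexpensive screening is therefore enough.

**Theorem 12.** *Fix $K,d,\ell$. Suppose that Assumption 1 holds, that the blocks are known, and that the DAG is unknown. Algorithm 1, with Algorithm 2 as its rule, distinguishes $\Delta=0$ from $\Delta>\epsilon$ with probability at least $0.9$. It uses $O(n^{3/4}/\epsilon+\sqrt n/\epsilon^2)$ samples and $O(\log n)$ non-adaptive interventions.*

*Proof.* Take $v$ from Lemma 11. Then $N^{3/4}\le B=O(n^{3/4}/\epsilon+\sqrt n/\epsilon^2)$, while $J,R,r$ are constants. This gives the sample bound.

With probability at least $0.98$, the conclusion of Lemma 11 holds for all $R$ interventions. If $\Delta=0$, every monitored event has the same probability in both models. If $\Delta>\epsilon$, the sum (3) over the monitored events is at least the sum over $\Omega(I)$, because its terms are nonnegative. The error analysis of Theorem 9 therefore applies, and the total error probability is at most $0.05$. ∎

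Without confounding, the two models need not even share a causal order.

**Corollary 13.** *Fix $K$ and $d$. Two models without hidden confounding ($\ell=1$), on two arbitrary unknown DAGs of in-degree at most $d$, can be tested for closeness with $O(n^{3/4}/\epsilon+\sqrt n/\epsilon^2)$ samples.*

The proof is in Appendix A. In contrast, comparing just the observational laws of such models from observational samples requires $\Omega(n/\epsilon^2)$ samples (Canonne et al., 2017).

### 4.3 Lower Bounds

**Theorem 14.** *For all $d,\ell\ge1$, there are constants $c,\epsilon_0,n_0>0$ with the following property. If $K\ge2$, $n\ge n_0K^{2d\ell}$ and $\epsilon\le\epsilon_0$, then for some known DAG and blocks as in Assumption 1, every closeness tester needs at least*
$$cK^{d\ell}\Big(\frac{N^{3/4}}\epsilon+\frac{\sqrt N}{\epsilon^2}\Big)$$
*samples. Every goodness-of-fit tester needs at least $cK^{d\ell}\sqrt N/\epsilon^2$ samples. Both bounds hold for adaptive testers.*

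In this range, Theorem 9 is optimal up to a factor $O_{d,\ell}(\log^2K)$. For a fixed alphabet, Theorems 9 and 12 and Corollary 13 are optimal up to constants.

Our last result shows that knowledge of the blocks cannot be dropped. Its lower bound reuses the hidden matching construction from observational testing (Canonne et al., 2017; Daskalakis et al., 2018). Its upper bound is essentially that of Acharya et al. (2018).

**Proposition 15.** *Fix $K$, $d$ and $\ell\ge2$, and let $\epsilon$ be below a small constant. If both the DAG and the blocks in Assumption 1 are unknown, then $\Omega(n/\epsilon^2)$ samples are necessary and $O(n\log n/\epsilon^2)$ are sufficient.*

Both results are proved in Appendix B.

## 5 Conclusion

We determined the sample complexity of closeness and goodness-of-fit testing for causal models with bounded in-degree and bounded confounded components. In terms of $n$ and $\epsilon$, both problems are as easy as for product distributions. For closeness testing, ignorance of the directed edges costs only a constant factor, whereas ignorance of the confounding makes the complexity nearly linear in $n$.

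We leave open the factor $\log^2K$ in Theorem 9, the factor $\log n$ in Proposition 15, and the extension of Corollary 13 to confounded models. Our interventions set a constant fraction of the variables, and we have not studied testers restricted to small interventions.

## Appendix A. Omitted Proofs

### Proof of Lemma 4

Given the weights, $T$ has mean $\|\mu\|^2$ and variance
$$\|\Gamma\|_F^2+2\mu^\top\Gamma\mu\le\|\Gamma\|_F^2+2\|\Gamma\|_F\|\mu\|^2.\tag{8}$$
If $p=q$, then $\mathbb ET^2\le v^2$, so the test rejects with probability at most $10^{-4}$.

Now suppose that $D_m\ge\kappa v$. Let $e_\omega$ be the summands of (3), and put
$$y_\omega=\frac{1+Y_\omega}{1+m(p_\omega+q_\omega)},$$
which has mean $1$. By Cauchy–Schwarz,
$$\|\mu\|^2=\sum_\omega\frac{e_\omega}{y_\omega}\ge\frac{D_m^2}{\sum_\omega e_\omega y_\omega}.$$
Two applications of Markov's inequality show that, with probability at least $0.98$, both $\|\mu\|^2\ge D_m/100\ge10^4v$ and $\|\Gamma\|_F\le10v$. On this event, Chebyshev's inequality and (8) give
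$$\Pr\big(T\le\|\mu\|^2/2\mid w\big)\le4(10^{-6}+2\cdot10^{-3})<0.01.$$
Since $\|\mu\|^2/2>100v$, the claim follows. ∎

### Proof of Lemma 5

The bound on $\Gamma_{\omega\omega}$ holds because the variance of an indicator is at most its mean.

Let $s=\max(p_\omega,q_\omega)$, which we may assume is positive. The count $Y_\omega$ dominates a variable $Y\sim\mathrm{Bin}(m,s)$. Hence
$$\mathbb Ew_\omega^2\le\mathbb E\frac2{(Y+1)(Y+2)}\le\frac2{(m+1)(m+2)s^2}.$$
This gives (4), since $p_\omega+q_\omega\le2s$.

In the independent case, the indicators belonging to one variable are mutually exclusive, and those of different variables are uncorrelated. Thus $0\preceq\Gamma\preceq\mathrm{diag}(mw_\omega(p_\omega+q_\omega))$. The Frobenius norm is monotone on positive semidefinite matrices, so (4) gives the last claim. ∎

### Proof of Lemma 6

Fix $I=(F,a)$ and number the variables in a topological order. For $t\in[0,1]$, consider the model in which each block independently uses its equations and hidden variable from $\mathcal P$ with probability $t$, and those from $\mathcal Q$ otherwise. This model has the same DAG and blocks. Its cell probabilities are
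$$\rho_\omega=tp_\omega+(1-t)q_\omega.$$
Let $P^t$ be its law under $I$. By (2), $P^t$ is polynomial in $t$, and its support is the same for all $t\in(0,1)$. Therefore
$$d_{\rm TV}(P_I,Q_I)\le\frac12\int_0^1\mathbb E_{P^t}\big|\partial_t\log P^t(X_F)\big|\,dt.\tag{9}$$

For $i\in F$, let $S_i=\{j\in F\cap C(i):j\le i\}$, and define the random cell
$$\omega_i=(S_i,X_{\mathrm{pa}(S_i)},X_{S_i}).$$
It depends only on $X_1,\dots,X_i$. Let $\omega_i^-$ be the cell of the preceding element of $F\cap C(i)$. Put $\psi_\omega=\partial_t\log\rho_\omega=(p_\omega-q_\omega)/\rho_\omega$. If there is no preceding element, set $\rho_{\omega_i^-}=1$ and $\psi_{\omega_i^-}=0$.

Later variables do not affect earlier ones, so (2) applies to every prefix of $F$. Taking the ratio of two consecutive prefixes gives
$$P^t(X_i\mid X_{<i})=\rho_{\omega_i}/\rho_{\omega_i^-}.$$
Thus $\xi_i=\psi_{\omega_i}-\psi_{\omega_i^-}$ is the $t$-derivative of a log conditional probability, and it has conditional mean zero. The $\xi_i$ are martingale differences whose sum is $\partial_t\log P^t(X_F)$. Each $\omega_i$ occurs at most once as a predecessor. Proposition 1 and the triangle inequality in $\ell_2$ yield
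$$\mathbb E\Big|\sum_i\xi_i\Big|\le2c_D\,\mathbb E\Big(\sum_i\psi_{\omega_i}^2\Big)^{1/2}.$$

The sets $S_i$ are distinct, so a given cell $\omega$ can equal $\omega_i$ for only one index $i$. Moreover, the event $\omega_i=\omega$ implies the event in (1), so its probability is at most $\rho_\omega$. We apply Jensen's inequality to the cells in $\mathcal H$, and the bound $\|\cdot\|_2\le\|\cdot\|_1$ to those in $\mathcal L$:
$$\mathbb E\Big(\sum_i\psi_{\omega_i}^2\Big)^{1/2}\le\Big(\sum_{\mathcal H}\frac{(p_\omega-q_\omega)^2}{\rho_\omega}\Big)^{1/2}+\sum_{\mathcal L}|p_\omega-q_\omega|.$$
Finally, $\rho_\omega\ge\min(t,1-t)(p_\omega+q_\omega)$ and $\int_0^1\min(t,1-t)^{-1/2}dt=2\sqrt2$. Substituting into (9) proves the lemma with $c_1=\max\{1,2\sqrt2\,c_D\}$. ∎

### Proof of Theorem 9 for goodness-of-fit testing

Use the deterministic weights $w_\omega=1/(mq_\omega+N^{-1/2})$, and replace each $Q$-count by its mean $mq_\omega$. Keep $v=\sqrt{8N}$. The role of $D_m$ is played by
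$$D'_m=\|\mu\|^2=\sum_\omega\frac{m^2(p_\omega-q_\omega)^2}{mq_\omega+N^{-1/2}},$$
which is also continuous and increasing in $m$.

Now $\Gamma\preceq\mathrm{diag}(mw_\omega p_\omega)$ and $mw_\omega p_\omega\le1+N^{1/4}|\mu_\omega|$. Hence
$$\|\Gamma\|_F^2\le2N+2\sqrt N\,D'_m.$$
If $p=q$, this is at most $v^2$. If $D'_m\ge\kappa v$, it is at most $10^{-6}(D'_m)^2$. By (8) and Chebyshev's inequality, the conclusion of Lemma 4 holds with $D'_m$ in place of $D_m$.

Define $m^*(I)$ using $D'_m$, and call a cell heavy if $m^*(I)q_\omega\ge N^{-1/2}$. The first bound in (7) is unchanged. A light cell now has denominator at most $2N^{-1/2}$, so the second bound holds with $N$ replaced by $\sqrt N$. Lemma 7 therefore holds with the same replacement in (6), which makes $B=O(\sqrt N/\epsilon^2)$. The sample count and the error analysis are as before. ∎

### Proof of Lemma 11

**Screening.** The number of samples is
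$$O(\gamma^{-2}\log^2n)=O(\sqrt m\,N^{1/4}\log^2n)=O(m^{5/6}\log^2n)=O(m),$$
where we used $m\ge N^{3/4}$.

For an active block $C$, let $\mathcal Z_C$ be the set of values $z\in\mathcal X^{\mathrm{pa}(S_C)}$ that agree with $a$ outside $F$. Fix $z\in\mathcal Z_C$. A refinement leaves $S_C$ free and sets its parents to $z$ with probability at least $2^{-d\ell-1}K^{-d\ell}$.

Choose the constants in Algorithm 2 large enough. By Proposition 2 and a union bound, the following hold with probability at least $1-1/(100R)$:

- every such pair $(C,z)$ is realized by some refinement;
- every empirical square root is within $\gamma/4$ of its true value.

An isolated block has the same law in every refinement that leaves it free, so it is monitored. Conversely, every monitored block satisfies
$$\big|\sqrt{p_{(S_C,z,u)}}-\sqrt{p_{(S_C,z',u)}}\big|\le\gamma\qquad\text{for all }z,z'\in\mathcal Z_C\text{ and all }u,\tag{10}$$
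and the same holds for $q$.

**Related blocks.** Draw an arrow $C'\to C$ between distinct blocks if $C'$ contains a parent of a variable in $C$. For active $C$, let $\mathrm{An}(C)$ consist of $C$ and all blocks that reach it along a path of active blocks. Under $I$, the variable $X_{S_C}$ depends only on the hidden variables of $\mathrm{An}(C)$.

At most $(d\ell)^k$ simple paths of length $k$ end at $C$. The other blocks on such a path are all active with probability $\theta^k$. Hence $\Lambda=\sum_{C\text{ active}}|\mathrm{An}(C)|$ has mean at most $2n$. With probability at least $1-1/(100R)$, we have $\Lambda\le200Rn$.

Call two monitored blocks *related* if one belongs to the set $\mathrm{An}$ of the other. There are at most $2\Lambda$ ordered related pairs, including the diagonal. Since $\Gamma_{\omega\omega'}^2\le\Gamma_{\omega\omega}\Gamma_{\omega'\omega'}$, Lemma 5 gives $\mathbb E\Gamma_{\omega\omega'}^2\le8$. Related pairs therefore contribute at most $3200RnK^{2\ell}$ to $\mathbb E\|\Gamma\|_F^2$.

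**Unrelated blocks.** Fix a monitored event $\omega=\{X_{S_C}=u\}$, and let $s_\omega=P_I(\omega)+Q_I(\omega)$. Work in $\mathcal P$ and condition on all hidden variables except $U_C$.

Let $z\in\mathcal Z_C$ be the value of $X_{\mathrm{pa}(S_C)}$ when we perform $I$ and also set $X_{S_C}=u$. This value does not depend on $U_C$, since all of $C$ is then fixed. By uniqueness of solutions, $\omega$ occurs under $I$ exactly when the equations of $S_C$ hold at $(z,u)$. Its conditional probability is thus $p_{(S_C,z,u)}$.

The smallest of these values over $z\in\mathcal Z_C$ is at most $P_I(\omega)$. By (10), the conditional probability therefore ranges over an interval of length at most
$$g_\omega=\gamma(2\sqrt{s_\omega}+\gamma).$$

If $C$ and $C'$ are unrelated, their events $\omega,\omega'$ are independent given all hidden variables other than $U_C$ and $U_{C'}$. Their covariance equals the covariance of their conditional probabilities, so its absolute value is at most $g_\omega g_{\omega'}$. The same argument applies in $\mathcal Q$. Consequently,
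$$\Gamma_{\omega\omega'}^2\le4m^2w_\omega w_{\omega'}g_\omega^2g_{\omega'}^2.$$
There are at most $N$ monitored events, and $g_\omega^4\le8\gamma^4(16s_\omega^2+\gamma^4)$. Using Cauchy–Schwarz, (4) and $w_\omega\le1$, the unrelated pairs contribute at most
$$4m^2N\sum_\omega\mathbb E[w_\omega^2]\,g_\omega^4\le32N^2\gamma^4(128+m^2\gamma^4)\le4128N.$$
The last step uses $\gamma^4=1/(m\sqrt N)$ and $m\ge\sqrt N$.

The lemma follows with $v^2=3200RnK^{2\ell}+4128N$. This is $O(n)$, because $R$ depends only on $K,d,\ell$. ∎

### Proof of Corollary 13

Let $\mathrm{pa}(i)$ be the union of the two parent sets, and replace $d$ by $2d$. The union graph may have cycles. Only Lemma 6 used a common topological order; the other arguments need only that each model is acyclic.

Write a parent configuration as $(z_0,z_P,z_Q)$, separating the common parents from those specific to each model. The cell probabilities are $p_i(u\mid z_0,z_P)$ and $q_i(u\mid z_0,z_Q)$. Let $\mathcal P^\circ$ and $\mathcal Q^\circ$ be the models on the intersection of the two DAGs with conditional laws $p_i(u\mid z_0,0)$ and $q_i(u\mid z_0,0)$.

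Each of the pairs $(\mathcal P,\mathcal Q^\circ)$, $(\mathcal P^\circ,\mathcal Q^\circ)$ and $(\mathcal P^\circ,\mathcal Q)$ shares a DAG. Their cells are the original cells with $z_Q=0$, with $z_P=z_Q=0$, and with $z_P=0$, respectively. Apply Lemma 6 to each pair. The triangle inequality for $\Delta$ then gives Lemma 6 for $(\mathcal P,\mathcal Q)$ with constant $3c_1$. The proof of Theorem 12 now applies. ∎

## Appendix B. Proofs of the Lower Bounds

We use the standard fact that, for a universal constant $c_0>0$,
$$d_{\rm TV}\big(\mathrm{Ber}(\tfrac12+\alpha)^{\otimes b},\mathrm{Ber}(\tfrac12)^{\otimes b}\big)\ge c_0\alpha\sqrt b\qquad\text{if }0\le\alpha\sqrt b\le\tfrac12.\tag{11}$$
It follows by differentiating the probability of a majority of ones.

### Proof of Theorem 14

**The graph.** Take $d\ell$ independent uniform root variables, divided into $\ell$ groups of size $d$. Add $b=\lfloor(n-d\ell)/\ell\rfloor$ blocks of size $\ell$. The parents of the $t$-th variable of each block are the roots in the $t$-th group. Any leftover variables are constant.

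A *context* $z=(z_1,\dots,z_\ell)$ assigns values to all groups of roots. There are $M=K^{d\ell}$ contexts. The roots have a known law, and the other variables have no children. Any sample can therefore be simulated by choosing a context and observing all blocks, so we consider only testers of this kind.

**Hiding one context.** We construct priors $H_0$ and $H_z$, one for each context $z$, over pairs of models. For a number $m_0$, they will have the following properties.

- (a) Under $H_0$, we have $\Delta=0$. Under $H_z$, we have $\Delta>\epsilon$ with probability at least $0.99$.
- (b) Under each prior, the sample sequences at different contexts are independent. At contexts other than $z$, their laws under $H_0$ and $H_z$ agree.
- (c) The joint laws under $H_0$ and $H_z$ of the first $\lfloor m_0\rfloor$ samples from each model at $z$ are within total variation distance $0.01$.

These properties imply a lower bound of $Mm_0/100$. Indeed, suppose that a tester uses at most this many samples. Under $H_0$, some context $z$ receives more than $m_0$ samples with probability at most $0.01$. By (b) and (c), the runs under $H_0$ and $H_z$ can be coupled to agree with probability at least $0.98$. But (a) requires rejection probabilities of at most $1/3$ and at least $0.66$, a contradiction.

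**The term $\sqrt N/\epsilon^2$.** Let $K'=\lfloor K/2\rfloor$ and $A=(K')^\ell$. Identify $2K'$ of the symbols with the pairs in $[K']\times\{0,1\}$. In $\mathcal Q$, all block variables are independent and uniform on these symbols. Under $H_0$, we take $\mathcal P=\mathcal Q$.

Under $H_z$, draw independent uniform signs $s_{C,u}$ for each block $C$ and each $u\in[K']^\ell$. Put $\alpha=2\epsilon/(c_0\sqrt b)$. In $\mathcal P$, the hidden variable of $C$ contains:

- a uniform vector $u\in[K']^\ell$;
- a vector $\beta\in\{0,1\}^\ell$ that has even parity with probability $\frac12+\alpha s_{C,u}$ and is uniform given its parity;
- an independent uniform vector $\beta'\in\{0,1\}^\ell$.

The $t$-th variable equals $(u_t,\beta_t)$ if its parents equal $z_t$, and $(u_t,\beta'_t)$ otherwise.

Every proper subvector of $\beta$ is uniform given $u$, which proves (b). At context $z$, each block shows the parity favored by its sign with probability $\frac12+\alpha$ in $\mathcal P$, and with probability $\frac12$ in $\mathcal Q$. Thus (11) proves (a).

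For $m$ samples at $z$, let $s,s'$ be independent uniform sign vectors of length $A$. The $\chi^2$ divergence from the null law satisfies
$$1+\chi^2=\Big[\mathbb E\big(1+4\alpha^2\langle s,s'\rangle/A\big)^m\Big]^b\le\exp(8b\alpha^4m^2/A).$$
So (c) holds with $m_0$ a small multiple of $\sqrt{bA}/\epsilon^2$, which is $\Omega_{d,\ell}(\sqrt N/\epsilon^2)$. The model $\mathcal Q$ is fixed, so this also proves the goodness-of-fit bound.

**The term $N^{3/4}/\epsilon$.** We hide rare informative outcomes among more frequent uninformative ones, as in Chan et al. (2014) and Canonne et al. (2017). Let
$$N'=b(K-1)^\ell,\qquad\alpha=c'(N')^{-1/4},\qquad\lambda=\frac{2^{\ell+2}\epsilon}{\alpha N'},$$
where $c'$ is a small universal constant. For $n_0$ large enough, the assumption on $n$ gives $\lambda M(K-1)^\ell\le1$.

A model is specified by numbers $\tau_{C,y,u}\in[0,1]$, one for each block $C$, context $y$ and vector $u\in\{1,\dots,K-1\}^\ell$. Block $C$ behaves as follows.

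1. Its hidden variable selects each pair $(y,u)$ with probability $\lambda$. With the remaining probability it selects nothing, and the block outputs zeros.
2. If $(y,u)$ is selected, it flips a coin with heads probability $\tau_{C,y,u}$.
3. It draws $\beta\in\{0,1\}^\ell$ uniformly among vectors with an even number of zeros after heads, or an odd number after tails.
4. The $t$-th variable equals $u_t$ if its parents equal $y_t$ and $\beta_t=1$. Otherwise it equals $0$.

Under $H_0$, independently for each $(C,y,u)$, the pair of values of $\tau_{C,y,u}$ in the two models is $(\frac12,\frac12)$ or $(\alpha,\alpha)$ with equal probability. Under $H_z$, for $y=z$ only, we replace $(\alpha,\alpha)$ by $(2\alpha,0)$ or $(0,2\alpha)$, independently and with equal probability.

If the current context differs from $y$, the output depends on a proper subvector of $\beta$, which is independent of the coin. The law of a sample at a context therefore depends only on the parameters indexed by that context. This proves (b).

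Under $H_z$, call $(C,u)$ *marked* if its pair of values at $z$ is $(2\alpha,0)$. With probability at least $0.99$, there are at least $N'/8$ marked pairs. At context $z$, block $C$ outputs $u$ with probability $\lambda2^{1-\ell}\tau_{C,z,u}$. Hence a marked output never occurs in $\mathcal Q$. In $\mathcal P$, one occurs with probability at least
$$1-\exp\big(-\tfrac{N'}8\lambda\alpha2^{2-\ell}\big)=1-e^{-2\epsilon}>\epsilon.$$
This proves (a).

To prove (c), take $m_0=1/\lambda$. Reveal $u$ and the coin whenever a pair $(z,u)$ is selected. The samples can be simulated from this record without knowing the parameters. Condition on the selections, whose law is the same under both priors. The coin sequences of the $N'$ pairs $(C,u)$ are then independent.

Consider a pair with $k$ flips in total, and fix an outcome of these flips. Let $g(x)$ be its probability when the two heads probabilities are $\alpha+x$ and $\alpha-x$. Its probabilities under $H_0$ and $H_z$ are
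$$2^{-k-1}+\tfrac12g(0)\qquad\text{and}\qquad2^{-k-1}+\tfrac14\big(g(\alpha)+g(-\alpha)\big).$$
On $[-\alpha,\alpha]$, the function $g$ is a product of $k$ affine factors with values in $[0,1]$ and slopes $\pm1$. Thus $|g''|\le k^2$, and the two probabilities differ by at most $\alpha^2k^2/4$. Summing over the $2^k$ outcomes bounds the $\chi^2$ divergence by $\alpha^4k^44^k\le\alpha^464^k$.

The count $k$ is binomial with mean at most $2$, so $\mathbb E\,64^k=O(1)$. The KL divergence is at most the $\chi^2$ divergence and is additive over the pairs. Its total is therefore $O(N'\alpha^4)=O((c')^4)$. Pinsker's inequality gives (c) for small $c'$. Since $m_0=\Omega_{d,\ell}(N^{3/4}/\epsilon)$, the theorem follows. ∎

### Proof of Proposition 15

**Lower bound.** Use $2b$ variables $x_1,\dots,x_b,y_1,\dots,y_b\in\{\pm1\}$, where $b=\lfloor n/2\rfloor$, and no directed edges. Every interventional sample can then be simulated from an observational one.

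Let $\mathcal Q$ be uniform, and put $\alpha=2\epsilon/(c_0\sqrt b)$. Draw a uniform permutation $\sigma$ and uniform signs $s_i$. Let $\mathcal P$ have blocks $\{x_i,y_{\sigma(i)}\}$ and density
$$\prod_i\big(1+2\alpha s_ix_iy_{\sigma(i)}\big)$$
with respect to $\mathcal Q$. By (11), $\Delta>\epsilon$.

Put $\zeta=4\alpha^2$, so that $b\zeta\le1$ for small $\epsilon$. The inner product of two independently drawn densities is a product over the cycles of $\sigma^{-1}\sigma'$. A cycle of length $k$ contributes $1\pm\zeta^k$, and these signs are independent and uniform. The number $\phi$ of fixed points has factorial moments at most $1$, so $\mathbb Et^\phi\le e^{t-1}$ for $t\ge1$. For $m$ samples, it follows that
$$1+\chi^2\le\mathbb E\prod_{\text{cycles}}\cosh(m\zeta^k)\le\exp\big(\cosh(m\zeta)-1+bm^2\zeta^4/2\big).$$
This is close to $1$ unless $m=\Omega(1/\zeta)=\Omega(n/\epsilon^2)$.

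**Upper bound.** There are $O(n)$ cells. If $\Delta>\epsilon$, Lemma 6 with $\mathcal L=\emptyset$ gives a cell $\omega=(S,z,u)$ with
$$|\sqrt{p_\omega}-\sqrt{q_\omega}|\ge c\epsilon/\sqrt n,$$
where $c$ depends on $K,d,\ell$.

Leave each variable free with probability $1/2$ and set the others uniformly at random. With constant probability, $S$ is free and its parents are set to $z$. Draw a sufficiently large constant number of such interventions.

Under each of them, estimate the square roots of all marginal probabilities on at most $\ell$ free variables, in both models, to within $c\epsilon/(5\sqrt n)$. By Proposition 2 and a union bound, $O(n\log n/\epsilon^2)$ samples suffice. Reject if two corresponding estimates differ by more than $c\epsilon/(2\sqrt n)$. When all estimates are this accurate, the test accepts if $\Delta=0$, and rejects if one of the interventions exposes $\omega$. ∎
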